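# A Short Proof of the Feature–Proxy Gap Bounds for Softmax-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In proxy-based metric learning, the unit vector that minimizes the softmax loss of a class need not be the proxy of that class. The main result of J. Lee's 2021 thesis bounds the gap between these two vectors from below and from above. This note gives a short, self-contained proof of both bounds. The lower bound follows from an identity for two orthogonal projections, and the upper bound follows from a reflection and one completed square. Both results become stronger. The lower bound gains a factor equal to the number of classes, and the upper bound no longer needs its sign hypothesis unless all proxies coincide.

**keywords:** Deep Metric Learning, Softmax-Loss, Proxy, Feature Vector, Unit Hypersphere

# Chapter 1. Introduction

Deep metric learning represents images by unit vectors and compares them by cosine-similarity. A proxy-based loss assigns one more unit vector, the proxy, to each class, and compares images with proxies instead of with each other. The usual justification for this replacement requires each feature vector to lie near its proxy [2].

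Lee [1] tested this requirement for softmax loss by fixing the proxies and locating the minimum point of each class loss. Theorem 1 of [1] bounds the resulting gaps from below, and Theorem 2 bounds them from above. Together they motivate a penalty on the mean of the proxies.

The purpose of this note is to prove both theorems with less work. Beyond elementary vector inequalities, we use only Lagrange multipliers, the mean value theorem and $1+t\le e^t$. The complete proofs are in Section 3.1, and they assume no result of [1].

# Chapter 2. Related Works

## 2.1 Basic Concepts and Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$ for the Euclidean norm $\|\cdot\|$. Fix proxies $\mathbf w_1,\dots,\mathbf w_C\in\mathbb S$, and write $\bar{\mathbf w}=\frac1C\sum_j\mathbf w_j$. Every index runs over $1,\dots,C$.

**Definition 1.** *The softmax loss of class $c$ is*

$$\mathcal L_c(\mathbf x)=-\log\frac{\exp(\mathbf w_c^\top\mathbf x)}{\sum_j\exp(\mathbf w_j^\top\mathbf x)}=\log\sum_j\exp\big((\mathbf w_j-\mathbf w_c)^\top\mathbf x\big).\tag{2.1}$$

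*We write $\mathbf x_c$ for any minimum point of $\mathcal L_c$ on $\mathbb S$, and call $\|\mathbf x_c-\mathbf w_c\|$ the gap of class $c$.*

The lower bound is expressed through the vector

$$\mathbf s=\frac1{C^2}\sum_{j,j'}\frac{\mathbf w_j+\mathbf w_{j'}}8\,(1-\mathbf w_j^\top\mathbf w_{j'})\exp(\mathbf w_j^\top\mathbf w_{j'}-1).\tag{2.2}$$

We sum over ordered pairs. Unordered pairs would halve $\mathbf s$, so this is the stronger reading of [1].

## 2.2 Lee's Bounds

Theorems 1 and 2 of [1] state, respectively, that

$$\sum_c\|\mathbf x_c-\mathbf w_c\|^2\ge\|\mathbf s\|^2,\tag{2.3}$$

$$\|\mathbf x_c-\mathbf w_c\|^2\le2-\sqrt{\tfrac2e(1-\bar{\mathbf w}^\top\mathbf w_c)}\qquad\text{if }\bar{\mathbf w}^\top\mathbf x_c>0.\tag{2.4}$$

The proofs in [1] are the only earlier ones we know. For (2.3), Lee argues by contradiction, substitutes an explicit formula for the Lagrange multipliers, and splits a double sum into four parts.

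For (2.4), Lee uses a preliminary lemma, three applications of Jensen's inequality, and a second mean $\mathbf w'$ of the proxies with weights proportional to $1-\mathbf w_j^\top\mathbf w_c$. The last step needs $\|\mathbf w'-\bar{\mathbf w}\|\le1$, which can fail. If $C=3$ and $\mathbf w_1=\mathbf w_2=-\mathbf w_3$, then $\mathbf x_1=\mathbf w_1$ satisfies the hypothesis, but this distance is $4/3$. Our proof avoids that step.

Three ideas below come from [1]: using the Lagrange condition, summing the rescaled gradients at the proxies over all classes, and pairing the Lagrange condition with $\mathbf w_c$ and $\mathbf x_c$. Comparing a minimizer with its mirror image, and bounding a gradient by the distance to a critical point, are standard devices. The savings come from the identities (3.3) and (3.6).

## 2.3 Other Results on the Location of Feature Vectors

When the proxies are optimized too, the classes are balanced and the dimension is large enough, the gaps vanish at a global optimum [3, 4]. Jiang et al. [5] describe the optimal features in the limit of zero temperature. Zhou et al. [6] observe that with two classes the best feature is the normalized difference of the proxies, and they propose a penalty on $\|\bar{\mathbf w}\|^2$. Our proofs do not depend on these results.

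# Chapter 3. Analysis of the Gap

## 3.1 Lower and Upper Bounds

Both bounds start from the vector field

$$\mathbf g_c(\mathbf x)=\frac1C\sum_j(\mathbf w_c-\mathbf w_j)\exp(\mathbf w_j^\top\mathbf x).$$

By (2.1), $\nabla\mathcal L_c(\mathbf x)$ is a negative multiple of $\mathbf g_c(\mathbf x)$. At a minimum point the gradient is normal to the sphere, so

$$\mathbf g_c(\mathbf x_c)=\mu_c\mathbf x_c\quad\text{for some }\mu_c\in\mathbb R.\tag{3.1}$$

We begin with the *lower bound*. The tangential part of $\mathbf g_c$ vanishes at $\mathbf x_c$, so it can be large at $\mathbf w_c$ only if the gap is large.

**Theorem 1.** *For all proxies,*

$$\frac1C\sum_c\|\mathbf x_c-\mathbf w_c\|\ge\|\mathbf s\|,\qquad\text{and hence}\qquad\sum_c\|\mathbf x_c-\mathbf w_c\|^2\ge C\|\mathbf s\|^2.\tag{3.2}$$

*In particular, (2.3) holds.*

*Proof.* Let $P_c=I-\mathbf w_c\mathbf w_c^\top$ be the orthogonal projection onto $\mathbf w_c^\perp$. Then $P_c\mathbf w_c=0$ and $P_c\mathbf w_j+P_j\mathbf w_c=(1-\mathbf w_j^\top\mathbf w_c)(\mathbf w_j+\mathbf w_c)$. Therefore

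$$\sum_cP_c\,\mathbf g_c(\mathbf w_c)=-\frac1{2C}\sum_{c,j}(P_c\mathbf w_j+P_j\mathbf w_c)\exp(\mathbf w_j^\top\mathbf w_c)=-4eC\,\mathbf s.\tag{3.3}$$

On $[-1,1]$ the exponential is bounded by $e$ and is $e$-Lipschitz. Since $\|\mathbf w_c-\mathbf w_j\|\le2$, the field $\mathbf g_c$ is bounded by $2e$ and is $2e$-Lipschitz on $\mathbb S$. Thus (3.1) gives $|\mu_c|\le2e$ and

$$\begin{aligned}\|P_c\,\mathbf g_c(\mathbf w_c)\|&\le\|\mathbf g_c(\mathbf w_c)-\mu_c\mathbf w_c\|\\&\le\|\mathbf g_c(\mathbf w_c)-\mathbf g_c(\mathbf x_c)\|+|\mu_c|\,\|\mathbf x_c-\mathbf w_c\|\le4e\|\mathbf x_c-\mathbf w_c\|.\end{aligned}$$

Summing over $c$ and using (3.3) proves the first inequality. The second follows by Cauchy–Schwarz. □

For the *upper bound*, we compute the component of (3.1) along $\mathbf w_c$ in two ways.

**Theorem 2.** *If the proxies are not all equal, or if $\bar{\mathbf w}^\top\mathbf x_c>0$, then*

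$$\|\mathbf x_c-\mathbf w_c\|^2\le2-\sqrt{\tfrac2e(1-\bar{\mathbf w}^\top\mathbf w_c)}.\tag{3.4}$$

*In particular, (2.4) holds.*

*Proof.* Put $a=\mathbf w_c^\top\mathbf x_c$, $b_j=\mathbf w_j^\top\mathbf x_c$ and $d_j=1-\mathbf w_j^\top\mathbf w_c\ge0$.

First, $a\ge0$. If all proxies are equal, this follows from the hypothesis. Otherwise some $d_j$ is positive. Reflecting $\mathbf x_c$ to $\mathbf x_c-2a\mathbf w_c\in\mathbb S$ adds $2ad_j$ to the $j$th exponent on the right of (2.1), so $a<0$ would contradict minimality.

Let $A=\mathbf w_c^\top\mathbf g_c(\mathbf x_c)$. By (3.1) we also have $A=a\,\mathbf x_c^\top\mathbf g_c(\mathbf x_c)$. That is,

$$A=\frac1C\sum_jd_je^{b_j}=\frac1C\sum_ja(a-b_j)e^{b_j}.\tag{3.5}$$

Twice the second expression minus $1-a$ times the first is

$$(1+a)A=\frac1C\sum_j\Big[2a^2(1-b_j)-(1-a)(d_j+2ab_j)\Big]e^{b_j}.\tag{3.6}$$

The right side is at most $2a^2$, because $a\le1$, $(1-b_j)e^{b_j}\le1$, and

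$$d_j+2ab_j=\tfrac12\|\mathbf w_c-\mathbf w_j-2a\mathbf x_c\|^2\ge0.$$

Since $a\ge0$ and $b_j\ge-1$, we obtain

$$2a^2\ge A\ge\frac1{eC}\sum_jd_j=\frac{1-\bar{\mathbf w}^\top\mathbf w_c}e.$$

Now (3.4) follows from $\|\mathbf x_c-\mathbf w_c\|^2=2-2a$. □

This completes the proof of both of Lee's theorems.

**Remark.** The argument in [1] aims at the estimate $a^2\ge(1-\bar{\mathbf w}^\top\mathbf w_c)/e$ when $\bar{\mathbf w}^\top\mathbf x_c>0$, which is stronger than the stated bound (2.4). This estimate also follows from (3.5). Since $be^b\ge b$ for every real $b$,

$$(a-b)e^b=a(1-b)e^b-(1-a)be^b\le a-(1-a)b.$$

Hence $(1-\bar{\mathbf w}^\top\mathbf w_c)/e\le A\le a^2-a(1-a)\,\bar{\mathbf w}^\top\mathbf x_c\le a^2$.

## 3.2 The Two-Sided Estimate

Theorem 1 and the average of Theorem 2 over the classes give the following.

**Corollary 1.** *If the proxies are not all equal, then*

$$\|\mathbf s\|^2\le\frac1C\sum_c\|\mathbf x_c-\mathbf w_c\|^2\le2-\frac1C\sqrt{\frac2e}\sum_c\sqrt{1-\bar{\mathbf w}^\top\mathbf w_c}.\tag{3.7}$$

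The summary in [1, Section 3.2] differs from this in two ways. It assumes $\bar{\mathbf w}^\top\mathbf x_c>0$ for every $c$, and its left side is printed as $C\|\mathbf s\|^2$, although (2.3) yields only $\|\mathbf s\|^2/C$. The next statement shows why removing the assumption matters.

**Proposition 1.** *If the proxies are not all equal, then $\bar{\mathbf w}^\top\mathbf x_c\le0$ for some $c$.*

*Proof.* Choose $c$ to minimize $\bar{\mathbf w}^\top\mathbf w_c$. Then $\bar{\mathbf w}^\top(\mathbf w_c-\mathbf w_j)\le0$ for every $j$, so $\mu_c\,\bar{\mathbf w}^\top\mathbf x_c\le0$ by (3.1). In the proof of Theorem 2 we have $a\ge0$ and $a\mu_c=A>0$. Hence $\mu_c>0$. □

The printed summary therefore applies only when all proxies coincide. In that case it holds, by $\mathbf s=0$ and Theorem 2. Corollary 1 covers every other configuration.

The left side of (3.7) cannot be replaced by $C\|\mathbf s\|^2$. To see this, we repeat the two-class example of [6]. Let $\mathbf u,\mathbf v$ be orthonormal, let $C=2k$, and take $k$ copies of each as proxies. A class with proxy $\mathbf u$ has loss $\log\big(k+k\exp((\mathbf v-\mathbf u)^\top\mathbf x)\big)$, which is minimized at $(\mathbf u-\mathbf v)/\sqrt2$. By symmetry every squared gap equals $2-\sqrt2$, while $\mathbf s=(\mathbf u+\mathbf v)/(16e)\ne0$. Neither quantity depends on $k$, so the factor $C$ in (3.2) has the best possible order.

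# Chapter 4. Conclusion

Both gap bounds follow in a few lines from the first-order condition (3.1). Projecting orthogonally to the proxy replaces the four-part estimate in the lower bound. A reflection and a completed square replace the lemma, the auxiliary mean and the three uses of Jensen's inequality in the upper bound. The resulting two-sided estimate holds whenever the proxies are not all equal. We have not tried to optimize its numerical constants.
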